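# Reconstructibility of directed networks at arbitrary coupling strength

Claude

*Autonomous unpublished manuscript*

**Abstract.** Equal-time correlations are a standard proxy for the links of a network. For noisy, diffusively coupled linear units, thresholding them is known to give the undirected topology at weak coupling and to fail in general at strong coupling. Link directions seem out of reach altogether, because covariances are symmetric. Here we prove that neither restriction is intrinsic for typical networks. A polynomial-time procedure recovers almost every unweighted directed network exactly from its covariance matrix, simultaneously for all coupling strengths and without knowing the coupling or the noise strength. On any wiring with large and comparable degrees, and for almost all choices of link directions, thresholding partial correlations gives the undirected topology at every coupling strength. We also construct networks with identical covariances and different links, so no method works for all networks.

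## Introduction

The interactions in neural, genetic and other networked systems can rarely be observed directly and have to be inferred from fluctuations of the units [1, 2]. Often the only reliable statistic is the equal-time covariance. Lünsmann, Kirst and Timme [3] asked what it says about physical links in a network of diffusively coupled linear units. They proved that thresholding correlations gives the undirected topology of any network once the coupling is weak enough. At stronger coupling they found that common causes, relays, non-local structure and heterogeneous in-degrees defeat thresholding. Is the information then lost, or does thresholding merely fail to extract it?

If all links are reciprocal, the inverse covariance matrix displays them at any coupling strength [4]. For directed networks, the covariance supplies only about half as many equations as there are unknown couplings [5, 6]. Reconstruction therefore usually draws on time lags [7, 8], interventions [9] or non-Gaussian noise [10]. Identifiability theorems for the covariance alone assume that the directed graph is given [11, 12] or acyclic [13]. Methods that search for the graph rely on sparsity [14, 15], and their guarantees require further restrictive conditions [16]. None of this covers a typical directed network, which is dense and contains many reciprocal pairs and longer cycles.

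Here we show that the covariance suffices for such networks at every coupling strength. Our main result, Theorem 3, is an efficient and stable procedure that recovers almost every directed network exactly. Theorems 2 and 4 show that much of this persists on prescribed wirings, including clustered, modular and spatial ones. Theorem 1 shows that exceptions are unavoidable.

## Model and Methods

We study the model of [3],

$$\dot x_i=-x_i+\alpha\sum_{j=1}^N A_{ij}(x_j-x_i)+\gamma\eta_i(t),\tag{1}$$

with coupling strength $\alpha>0$, noise strength $\gamma>0$ and independent standard white noises $\eta_i$. We set $A_{ij}=1$ if unit $j\neq i$ acts on unit $i$, and $A_{ij}=0$ otherwise. Let $k_i=\sum_jA_{ij}$ be the in-degrees and $L=\operatorname{diag}(k)-A$ the Laplacian. The stationary covariance $\sigma$ is positive definite and is the unique solution of

$$(I+\alpha L)\sigma+\sigma(I+\alpha L)^\top=\gamma^2I.\tag{2}$$

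The correlation matrix $C_{ij}=\sigma_{ij}/\sqrt{\sigma_{ii}\sigma_{jj}}$ determines the *partial correlations*

$$\rho_{ij}=-(C^{-1})_{ij}\big/\sqrt{(C^{-1})_{ii}(C^{-1})_{jj}}.$$

We split a network into its *wiring* $S=A+A^\top$ and its *orientation* $K=A-A^\top$. A pair is unlinked, linked one way or linked reciprocally if $S_{ij}=0,1$ or $2$, respectively. The degree of unit $i$ is $s_i=\sum_jS_{ij}$.

A *random orientation* of a fixed wiring directs each one-way link by an independent fair coin. Any ensemble with independent links and symmetric link probabilities is of this form once $S$ is conditioned on.

Fix $\beta>0$. We call a wiring *homogeneous* with parameter $d\ge\log^{50}N$ if every unit satisfies $|s_i-2d|\le\sqrt d\log N$ and has at least $\beta d$ one-way links. For such a wiring, a symmetric estimate $\hat\sigma$ is *accurate* if

$$(1-\varepsilon)\sigma\preceq\hat\sigma\preceq(1+\varepsilon)\sigma,\qquad \varepsilon=N^{-1/2}(d+1/\alpha)^{-2}.\tag{3}$$

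The exact covariance is accurate. With high probability, so is the empirical covariance of $O(N/\varepsilon^2)$ independent snapshots, by (T3) in Appendix A.

**Reconstruction procedure.** The only input is $Q=\hat\sigma^{-1}$.

1. *Wiring.* Among the numbers $-Q_{ij}$, $i\ne j$, that exceed a quarter of their maximum, let $q_1$ be the smallest. Round $-Q_{ij}/q_1$ to obtain $S_{ij}$.
2. *In-degrees.* Put $\hat\zeta=-2\sum_{i\ne j}Q_{ij}^2\big/\sum_{i\ne j}S_{ij}Q_{ij}$. Round $(Q_{ii}-\frac1N\operatorname{tr}Q)/\hat\zeta+\frac1{2N}\sum_js_j$ to obtain $k_i$.
3. *Directions.* Minimize
$$\|QM'+M'^\top Q-gQ^2\|_F,\qquad M'=tI+\operatorname{diag}(k)-\tfrac12(S+X),\tag{4}$$
over real numbers $t,g$ and antisymmetric matrices $X$ that are supported on the one-way links and satisfy $|X_{ij}|\le1$ and $X\mathbf 1=2k-s$. Take $\operatorname{sgn}X$ as the orientation.

Step 3 is a convex quadratic program, a box relaxation of the kind studied in [17]. The procedure thus runs in polynomial time.

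## Results

### Topology-induced limits that no method overcomes.

Some networks cannot be reconstructed from their covariance at all.

**Theorem 1.** *Let $n\ge q\ge1$ be integers and $\alpha=1/q$. There are two strongly connected networks on the same $N=15n$ units, with all degrees between $5n$ and $30n$, that have identical covariance matrices, although $4n^2$ pairs are linked in one network and unlinked in the other.*

A guarantee for *all* topologies, like that of [3], can therefore fail already at $\alpha N=15$, whatever the method. The construction (Appendix B) arranges the link directions so that direct and indirect contributions cancel exactly.

### Reconstructibility at every coupling strength.

Such arrangements are rare on every wiring with large and comparable degrees.

**Theorem 2.** *There is an absolute constant $c_0$ with the following property. Let $S$ be any wiring whose degrees lie in $[\delta,\kappa\delta]$, where $\delta\ge c_0\kappa^8\log^6N$, and orient it at random. With probability at least $1-1/N$, for all $\alpha,\gamma>0$ simultaneously, every linked pair has a larger partial correlation than every unlinked pair.*

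In the terminology of [3], these networks are reconstructible by thresholding at every coupling strength, once $C_{ij}$ is replaced by $\rho_{ij}$. Nothing is assumed about motifs, diameter or spectral gap.

The reason is that inversion removes the slow collective modes that dominate correlations at strong coupling. Put

$$\Theta=\frac{\gamma^2}{2\alpha}\,\sigma^{-1},\qquad m_i=\frac1\alpha+k_i.$$

Appendix C shows that, uniformly in $\alpha$ and for all $i\ne j$,

$$\Theta_{ij}=-\frac{m_iA_{ij}+m_jA_{ji}}{m_i+m_j}+O\!\left(\frac{\kappa^2\log^3N}{\sqrt\delta}\right).\tag{5}$$

The small parameter is now the inverse square root of the degree, rather than the coupling strength.

### Exact reconstruction of almost all directed networks.

**Theorem 3.** *Fix $p\in(0,1)$, let each directed link be present independently with probability $p$, and put $d=p(N-1)$. With probability tending to one as $N\to\infty$, the following holds. For all $\alpha,\gamma>0$ and every accurate $\hat\sigma$, the procedure returns $A$ exactly.*

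The case $p=1/2$ covers all but a vanishing fraction of the $2^{N(N-1)}$ directed networks. This is the ensemble for which [3, Fig. 3b] shows correlation thresholding breaking down as the coupling grows.

The count of equations is no obstacle, because rounding first fixes the symmetric part of $L$. Equation (2) then determines $K$ up to a matrix that commutes with $\sigma$. To pass the constraints of step 3, this matrix would need the sign pattern of $K$. Appendix E shows that no nonzero matrix with that sign pattern comes close to commuting with the relevant part of $L+L^\top$, and that this excludes all such ambiguities at once for every $\alpha$.

### Which heterogeneities reveal directions?

A directed ring and its reversal have the same covariance, so some irregularity is needed to see directions. A random orientation always supplies it, through in-degree fluctuations of order $\sqrt d$.

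**Theorem 4.** *Let $S$ be any homogeneous wiring and orient it at random. With probability $1-O(1/\log N)$, the following holds for all $\alpha,\gamma>0$ and every accurate $\hat\sigma$. The procedure returns the wiring and the in-degrees exactly. It returns the correct direction for all but a fraction $O(d^{-1/30}\log^{3/2}N)=o(1)$ of the one-way links.*

In the proof (Appendix F) the in-degrees act as the random potential of an Anderson model and lift spectral degeneracies. In-degree heterogeneity, which [3] found to hinder thresholding, is here the source of the directional information.

## Conclusions

The loss of reconstructibility at strong coupling is intrinsic for specially arranged networks. For typical networks it is a limitation of correlation thresholding. Their equal-time covariance reveals the links and their directions at every coupling strength, in polynomial time and from a number of snapshots polynomial in $N$ and $1/\alpha$.

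The positive results concern large networks of identical, fully observed units with unweighted links and unbiased directions. We have not optimized the exponents. Theorem 2 needs only the correlation matrix, whereas Theorems 3 and 4 also use the variances. Exact recovery of *all* directions is proved only for dense random networks, and we leave it open for general wirings.

## Appendix A: Model identities and tools

We write $\ell=\log N$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ denote the Frobenius norm and inner product. Constants in $\lesssim$ and $O(\cdot)$ depend at most on $\beta$ or $p$. "With high probability" (w.h.p.) means with probability tending to one.

Put

$$\tau=1/\alpha,\qquad M=\tau I+L,\qquad H=\tau I+\operatorname{diag}(k)-S/2,\qquad E=\Theta-H,$$

so that $M=H-K/2$. Multiplying (2) by $\sigma^{-1}$ on both sides gives

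$$\Theta M+M^\top\Theta=2\Theta^2,\qquad\text{equivalently}\qquad \Theta E+E\Theta=\tfrac12[K,\Theta].\tag{A1}$$

**Lemma 1.** *For every network and every $\alpha$,*

$$\|E\|\le\lceil\log_2N\rceil\,\|K\|,\qquad \operatorname{tr}E=\operatorname{tr}\Theta E=0,\qquad\|\Theta\|\le\|M\|.$$

*Proof.* Work in an eigenbasis of $\Theta$ with eigenvalues $0<\theta_1\le\dots\le\theta_N$. Then (A1) reads

$$E_{ab}=\tfrac12K_{ab}\frac{\theta_b-\theta_a}{\theta_a+\theta_b}=\tfrac12K_{ab}\operatorname{sgn}(b-a)\left(1-\frac{2\min(\theta_a,\theta_b)}{\theta_a+\theta_b}\right).$$

Hence $E_{aa}=0$, which gives both trace identities.

The norm bound is a classical Schur multiplier estimate [18]; we include the argument. The matrix $2\min(\theta_a,\theta_b)/(\theta_a+\theta_b)$ has unit diagonal and is the entrywise product of two positive semidefinite matrices. Entrywise multiplication by it therefore does not increase the operator norm. Entrywise multiplication by $\operatorname{sgn}(b-a)$ increases the norm by a factor of at most $\lceil\log_2N\rceil$. To see this, split the indices in half, bound the two off-diagonal blocks together by the original norm, and recurse on the diagonal blocks.

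Finally, (A1) gives $\|\Theta y\|^2=(\Theta y)^\top My$ for all $y$, so $\|\Theta\|\le\|M\|$. ∎

For a symmetric matrix $H_*$ with orthonormal eigenvectors $\psi_a$ and eigenvalues $\lambda_a$, let $\Pi=\Pi(H_*,\omega)$ be the orthogonal projection onto the span of the matrices $\psi_a\psi_b^\top$ with $|\lambda_a-\lambda_b|\le\omega$. It preserves antisymmetry, and for every matrix $Y$,

$$\|Y-\Pi Y\|_F\le\|[Y,H_*]\|_F/\omega.\tag{A2}$$

Besides Hoeffding's inequality we use the following published results. In (T2) and (T3) the random entries are i.i.d., bounded, centered and of unit variance. The probabilistic bounds in (T2)–(T4) hold with probability at least $1-2e^{-t}$, for $t\ge1$.

- **(T1)** [19, Thm. 1.5] For fixed antisymmetric $N\times N$ matrices $B_e$ and independent fair signs $\epsilon_e$, we have $\Pr(\|\sum\epsilon_eB_e\|\ge t)\le2N\exp(-t^2/(2\|\sum B_e^2\|))$.
- **(T2)** [20, Thms. 6.2.1, 6.3.2] A random vector $\xi$ and a fixed matrix $B$ satisfy $|\xi^\top B\xi-\operatorname{tr}B|\lesssim t\|B\|_F$ and $\|B\xi\|\le\|B\|_F+O(\sqrt t\,\|B\|)$.
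- **(T3)** [20, Thm. 4.6.1] The singular values of a random $n\times r$ matrix are $\sqrt n+O(\sqrt r+\sqrt t)$.
- **(T4)** [20, Thm. 8.1.6; 21, §3.3] Let $|\cdot|_\circ$ be a seminorm on a Euclidean space with unit ball $\mathcal B$, and let $\mathcal N(u)$ be the covering numbers of $\mathcal B$ in this seminorm. A process $\Phi$ with $\Phi(0)=0$ and sub-Gaussian increments in $|\cdot|_\circ$ satisfies $\sup_{\mathcal B}|\Phi|\lesssim\int_0^\infty\sqrt{\log\mathcal N(u)}\,du+\sqrt t\sup_{\mathcal B}|\cdot|_\circ$. Moreover, $u\sqrt{\log\mathcal N(u)}\lesssim\mathbb E|g|_\circ$ for a standard Gaussian vector $g$.
- **(T5)** Minami's estimate [22]. Suppose that the diagonal entries $i\ne j$ of a symmetric matrix $H_*$ are independent with densities at most $\varrho$, and that all other entries are fixed. For $\operatorname{Im}z>0$, the $2\times2$ block $G^{[ij]}$ of $(H_*-z)^{-1}$ satisfies $\mathbb E\det\operatorname{Im}G^{[ij]}\le\pi^2\varrho^2$.

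## Appendix B: Networks with identical covariances

We prove Theorem 1. Take groups $\mathcal U,\mathcal V,\mathcal W,\mathcal R$ of $6n,2n,2n,5n$ units. Give half of the units in each of the first three groups the sign $+1$ and half the sign $-1$. Let $u,v,w\in\mathbb R^N$ be the corresponding sign vectors, each zero outside its group. For $\epsilon=\pm1$, define $A^\epsilon$ by the blocks

$$\begin{aligned}A_{\mathcal U\mathcal W}&=\tfrac12(\mathbf{11}^\top+uw^\top),&A_{\mathcal V\mathcal U}&=\tfrac12(\mathbf{11}^\top+\epsilon vu^\top),\\ A_{\mathcal U\mathcal V}&=\tfrac12(\mathbf{11}^\top-\epsilon uv^\top),&A_{\mathcal W\mathcal V}&=\tfrac12(\mathbf{11}^\top-\epsilon wv^\top).\end{aligned}$$

In addition, all units of $\mathcal U$, $\mathcal V$ and $\mathcal W$ receive links from the first $5n-q$, $3n-q$ and $n-q$ units of $\mathcal R$, respectively. Each unit of $\mathcal R$ receives links from all other units. There are no further links.

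Both networks are strongly connected and have degrees in $[5n,30n]$. Each of the $4n^2$ pairs between $\mathcal V$ and $\mathcal W$ is linked in exactly one of them.

Since $\tau=q$, the diagonal of $M$ equals $7n,6n,2n$ on $\mathcal U,\mathcal V,\mathcal W$. The span of $u,v,w$ is invariant under both $M$ and $M^\top$, so (2) splits into an equation on this span and one on its orthogonal complement. On the complement, $M$ does not depend on $\epsilon$. On the span, with $B=(u,v,w)$, we have $MB=nBM_\epsilon$. Here

$$M_\epsilon=\begin{pmatrix}7&\epsilon&-1\\-3\epsilon&6&0\\0&\epsilon&2\end{pmatrix},\quad\text{and for}\quad\Sigma=\begin{pmatrix}1&0&1\\0&3&0\\1&0&9\end{pmatrix}\quad\text{we get}\quad M_\epsilon\Sigma=\begin{pmatrix}6&3\epsilon&-2\\-3\epsilon&18&-3\epsilon\\2&3\epsilon&18\end{pmatrix}.$$

Thus $M_\epsilon\Sigma+\Sigma M_\epsilon^\top=12\operatorname{diag}(1,3,3)$. The orthogonal projection onto the span is $B\operatorname{diag}(1,3,3)B^\top/(6n)$. Equation (2) says $M\Theta^{-1}+\Theta^{-1}M^\top=2I$, so on the span $\Theta^{-1}=B\Sigma B^\top/(36n^2)$ for both values of $\epsilon$. ∎

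## Appendix C: Reconstructibility of the wiring

We prove Theorem 2. Put $\Delta=\kappa\delta$, and let $n_{ij}$ be the number of common neighbors of $i$ and $j$ in the wiring. Then $n_{ij}\le\Delta$ and $\sum_in_{ij}\le\Delta^2$.

### The good event

By (T1), Hoeffding's inequality and a union bound, the following hold with probability at least $1-1/N$:

$$\|K\|\lesssim\sqrt{\Delta\ell},\qquad|k_i-s_i/2|\lesssim\sqrt{s_i\ell}\quad\text{for all }i,\tag{C1}$$

$$\Big|\sum_{r:\,s_r\le y}A_{ri}K_{rj}\Big|+\Big|\sum_{r:\,s_r\le y}K_{ri}K_{rj}\Big|\lesssim\sqrt{n_{ij}\ell}\quad\text{for all }i\ne j\text{ and all }y.\tag{C2}$$

Indeed, each sum in (C2) has at most $n_{ij}$ nonzero terms, which are independent and centered, and there are $O(N^3)$ distinct sums. This event does not involve $\alpha$, and the rest of the proof is deterministic. For large $c_0$ it gives $s_i/3\le k_i\le2s_i/3$. Hence $m_i\ge\delta/3$ and $m_i/m_j\le2\kappa$.

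### The leading term

Define

$$Z=\Theta-M=E+K/2,\qquad Z^0_{rj}=w_{rj}K_{rj},\qquad w_{rj}=\frac{m_j}{m_r+m_j},\qquad F=Z-Z^0.$$

Both $Z$ and $Z^0$ have antisymmetric part $K/2$, so $F$ is symmetric. Lemma 1 gives $\|Z\|\lesssim\sqrt\Delta\,\ell^{3/2}$.

Let $\bar w_{rj}$ be $w_{rj}$ with each $k_i$ replaced by $s_i/2$. By (C1), $|w_{rj}-\bar w_{rj}|\lesssim\sqrt{\ell/\delta}$. Both $\bar w_{rj}$ and $\bar w_{ri}\bar w_{rj}$ are decreasing functions of $s_r$ with values in $[0,1]$. Summation by parts in (C2) therefore gives, for $i\ne j$,

$$|(A^\top Z^0)_{ij}|+|(Z^{0\top}Z^0)_{ij}|\lesssim\sqrt{n_{ij}\ell}+n_{ij}\sqrt{\ell/\delta}\lesssim\sqrt{\kappa n_{ij}\ell}.\tag{C3}$$

Also $|(A^\top Z^0)_{jj}|\le\Delta$. Summing squares over $i$ yields $\|A^\top Z^0e_j\|\lesssim\Delta\sqrt{\kappa\ell}$.

### The remainder

Equation (A1) is equivalent to $M^\top Z+Z^\top M+2Z^\top Z=0$. Write $M=\Lambda-A$ with $\Lambda=\operatorname{diag}(m)$. Since $\Lambda Z^0$ is antisymmetric,

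$$\Lambda F+F\Lambda=A^\top Z+Z^\top A-2Z^\top Z.\tag{C4}$$

The $j$-th column of this equation is

$$(m_jI+M^\top)Fe_j=A^\top Z^0e_j+Z^\top Ae_j-2Z^\top Ze_j.$$

Because $\operatorname{diag}(s)-S$ is positive semidefinite, (C1) gives $H\succeq-O(\sqrt{\Delta\ell})I$. The symmetric part of $m_jI+M^\top$ is thus at least $\delta/4$, and its inverse has norm at most $4/\delta$. The columns of $A$ and $Z^0$ have norm at most $\sqrt\Delta$. Therefore

$$\|Fe_j\|\lesssim\big(\Delta\sqrt{\kappa\ell}+\Delta\ell^3\big)/\delta\lesssim\kappa^{3/2}\ell^3.\tag{C5}$$

For large $c_0$ this is at most $\sqrt\Delta$. The entries on the right of (C4) are sums of inner products of columns, so for all $i,j$,

$$(m_i+m_j)F_{ij}=(A^\top Z^0+Z^{0\top}A-2Z^{0\top}Z^0)_{ij}+O\big(\sqrt\Delta\,\kappa^{3/2}\ell^3\big).\tag{C6}$$

With (C3) we obtain $f:=\max_{i\ne j}|F_{ij}|\lesssim\kappa^2\ell^3/\sqrt\delta$. Since $\Theta=M+Z^0+F$, this proves (5).

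### Conclusion

We have $\rho_{ij}=-\Theta_{ij}/\sqrt{\Theta_{ii}\Theta_{jj}}$, and (C5) gives $m_i/2\le\Theta_{ii}\le2m_i$. For large $c_0$, $f<1/(32\kappa^2)$. Let $m_*=\max_im_i$.

A linked pair has $-\Theta_{ij}\ge1/(3\kappa)-f\ge1/(4\kappa)$, and hence $\rho_{ij}\ge1/(8\kappa m_*)$. An unlinked pair has $|\rho_{ij}|\le4\kappa f/m_*<1/(8\kappa m_*)$. ∎

## Appendix D: Reduction to a commutator bound

Call an antisymmetric matrix $D$ *aligned* if $D_{ij}K_{ij}=|D_{ij}|$ for all $i,j$. It then vanishes off the one-way links and has the signs of $K$ on them.

**Lemma 2.** *Let the wiring be homogeneous, let $N$ be large, and assume (C1) and (C2). For all $\alpha,\gamma$,*

$$\|E\|\lesssim\sqrt d\,\ell^{3/2},\qquad\|E\|_F\lesssim\sqrt N\ell^3,\qquad\max_{i,j}|E_{ij}|\lesssim\ell^3/\sqrt d.\tag{D1}$$

*For every accurate $\hat\sigma$, steps 1 and 2 return the true $S$ and $k$. For every minimizer $X$ in step 3, the error $D=K-X$ is aligned, and*

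$$D\mathbf 1=0,\qquad|D_{ij}|\le2,\qquad\|[D,\Theta]\|_F\lesssim1.\tag{D2}$$

*Proof.* Here $\kappa\le2$, $k_i=d+O(\sqrt d\,\ell)$ and $w_{rj}=\frac12+O(\ell/\sqrt d)$. Since $E=F+(Z^0-K/2)$, Lemma 1 and Appendix C give (D1), except for the diagonal entries in the last bound. For $i=j$ the main term in (C6) equals

$$\sum_r\big(A_{ri}K_{ri}-\tfrac12K_{ri}^2\big)+O(\sqrt d\,\ell)=\tfrac12\sum_rK_{ri}+O(\sqrt d\,\ell)=O(\sqrt d\,\ell),$$

where the last step uses (C1). This completes (D1).

*Step 1.* Write $Q=\zeta(\Theta+\Xi)$ with $\zeta=2\alpha/\gamma^2$. From $\|\Theta\|\le\|M\|\lesssim\tau+d$ and (3) we get

$$\|\Xi\|_F\le2\varepsilon\sqrt N\,\|\Theta\|\lesssim1/(\tau+d).$$

Thus $-Q_{ij}/\zeta=S_{ij}/2+o(1)$ uniformly for $i\ne j$. One-way links exist, so $q_1/\zeta=\frac12+o(1)$ and step 1 is correct.

*Step 2.* The trace identities in Lemma 1 give

$$\sum_{i\ne j}\Theta_{ij}\big(\Theta_{ij}+\tfrac12S_{ij}\big)=\sum_{i\ne j}\Theta_{ij}E_{ij}=-\sum_i(\Theta_{ii}-\tau-d)E_{ii}=O(N\ell^4).$$

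On the other hand, $-\sum_{i\ne j}S_{ij}\Theta_{ij}\gtrsim Nd$. Replacing $\Theta$ by $\Theta+\Xi$ changes these off-diagonal sums by $O(N)$. Hence $\hat\zeta=\zeta(1+O(\ell^4/d))$. Since $\frac1{2N}\sum_js_j$ is the mean in-degree, the number rounded in step 2 is $k_i+O(\ell^5/\sqrt d)=k_i+o(1)$.

*Step 3.* The constraints on $X$ imply that $D$ is aligned, that $D\mathbf 1=0$ and that $|D_{ij}|\le2$. The point $(X,t,g)=(K,\tau,2/\zeta)$ is feasible. By (A1), its residual in (4) has norm $\lesssim\zeta(\tau+d)\|\Xi\|_F\lesssim\zeta$. The residual of a minimizer is no larger. The two residual matrices differ by

$$\tfrac12[Q,D]+2(t-\tau)Q-(g-2/\zeta)Q^2.$$

The commutator is orthogonal to $Q$ and $Q^2$, so $\|[\Theta+\Xi,D]\|_F\lesssim1$. Finally, $\|[\Xi,D]\|_F\le2\|D\|\,\|\Xi\|_F\lesssim1$, because $\|D\|\lesssim d$. ∎

Note that a link whose direction is wrong or undecided has $|D_{ij}|\ge1$.

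## Appendix E: Reconstructibility of almost all directed networks

We prove Theorem 3. By Hoeffding's inequality, w.h.p. the wiring is homogeneous with $\beta=1-p$, and $|k_i-d|+|s_i-2d|\lesssim\sqrt{N\ell}$ for all $i$. Given $S$, the orientation is random, so Lemma 2 applies w.h.p. Define

$$W=S-2p(\mathbf{11}^\top-I),\qquad H_1=\operatorname{diag}(k-d)-W/2,\qquad P=I-\mathbf{11}^\top/N,\qquad H_2=PH_1P.$$

These matrices depend only on $(S,k)$. By (T3), w.h.p. $\|H_2\|\le\|H_1\|\lesssim\sqrt{N\ell}$. The matrix $H_2-H_1$ has rank at most two. Its entries are $O(\sqrt{\ell/N})$, because $H_1\mathbf 1=k-s/2$.

**Lemma 3.** *W.h.p., every aligned $D$ satisfies $\|[D,H_2]\|_F\ge N^{1/3}\|D\|_F$.*

*Proof of Theorem 3 from Lemma 3.* Put $\bar m=\tau+pN$ and $\Theta'=\Theta-\bar mI$. Then $\Theta'P=(H_1+E)P$, which has norm $O(\sqrt N\ell^{3/2})$. By (A1),

$$2\bar mE=\tfrac12[K,\Theta']-\Theta'E-E\Theta'.$$

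After multiplication by $P$ on both sides, each term on the right contains $\Theta'P$ or its transpose. Hence $\|PEP\|\lesssim N\ell^3/\bar m\lesssim\ell^3$.

The error $D$ of Lemma 2 satisfies $D=PDP$, so $P[D,\Theta]P=[D,H_2+PEP]$. Lemma 3 and (D2) now give

$$N^{1/3}\|D\|_F\le\|[D,H_2]\|_F\lesssim1+\ell^3\|D\|_F.$$

Thus $\|D\|_F=o(1)$ and all directions are correct. None of the events used depends on $\alpha$, $\gamma$ or $\hat\sigma$. ∎

The proof of Lemma 3 has three parts.

1. Outside a small set $T$ of units, the spectral measures of $H_2$ are spread out.
2. A matrix that nearly commutes with $H_2$ cannot be concentrated on $T\times T$.
3. Outside $T\times T$, such a matrix cannot follow the signs of $K$, because directed triangles can be reversed without changing $H_2$.

Throughout, $\omega=N^{2/5}$, $\mu=N^{-1/30}$ and $\Pi=\Pi(H_2,\omega)$.

### Spectral measures

Let $T$ be the set of units $i$ for which some interval $J$ of length $2\omega$ has $\sum_{\lambda_a\in J}\psi_a(i)^2>\mu$, where $\lambda_a,\psi_a$ are the eigenvalues and eigenvectors of $H_2$. By definition,

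$$\|\Pi(e_ie_j^\top)\|_F^2=\sum_{|\lambda_a-\lambda_b|\le\omega}\psi_a(i)^2\psi_b(j)^2\le\mu\qquad\text{unless }i,j\in T.\tag{E1}$$

We claim that w.h.p. $|T|\lesssim N^{29/30}\ell$.

Consider the $O(N^{1/10}\ell)$ grid points $z=x+\mathrm i\omega$ with $x\in\omega\mathbb Z$ and $|x|\le\sqrt N\ell$, and let $G=(H_1-z)^{-1}$. Let $H^{(i)}$ be $H_1$ without row and column $i$. Let $\xi$ be column $i$ without its diagonal entry. Its entries are i.i.d., centered and bounded by one, with variance $v=p(1-p)/2$. Schur's formula gives

$$\operatorname{Im}G_{ii}/|G_{ii}|^2=\omega+\operatorname{Im}\,\xi^\top(H^{(i)}-z)^{-1}\xi.$$

As is usual for random Laplacians [23], we subtract $A_{ri}$ from each diagonal entry $r$ of $H^{(i)}$. This makes the matrix independent of $\xi$ and changes its resolvent by at most $\omega^{-2}$ in norm. Apply (T2), and use that deleting a row and column changes the trace of the resolvent by $O(1/\omega)$. W.h.p., for all $i$ and all grid points,

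$$\xi^\top(H^{(i)}-z)^{-1}\xi=v\operatorname{tr}G+O\big(N/\omega^2+\sqrt N\ell/\omega\big).$$

The error is $o(\omega)$, so $\operatorname{Im}G_{ii}\ge v|G_{ii}|^2\operatorname{Im}\operatorname{tr}G$. Summing over $i$ yields $\sum_i|G_{ii}|^2\le1/v$.

The resolvent $\tilde G$ of $H_2$ differs from $G$ by a matrix of rank at most two and norm at most $2/\omega$. Hence also $\sum_i|\tilde G_{ii}|^2\lesssim1$. Each $i\in T$ has $\operatorname{Im}\tilde G_{ii}\ge\mu/(4\omega)$ at some grid point. Therefore $|T|\lesssim N^{1/10}\ell\,\omega^2/\mu^2=N^{29/30}\ell$.

### Weight outside the exceptional set

For a fixed set $T'$ of size $O(N^{29/30}\ell)$, the block $W_{T'^cT'}$ has i.i.d. entries. By (T3), its smallest singular value is $\gtrsim\sqrt N$, except with probability exponentially small in $N$. There are only $e^{o(N)}$ such sets, so w.h.p. this holds for $T$. The same block of $H_2-H_1$ has norm $O(\sqrt{|T|\ell})=o(\sqrt N)$. Thus the smallest singular value of $(H_2)_{T^cT}$ is $\gtrsim\sqrt N$.

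Suppose that Lemma 3 fails, so that some aligned $D$ has

$$\|D\|_F=1,\qquad\|[D,H_2]\|_F<N^{1/3}.$$

Write $D=D_{\rm in}+D_{\rm out}$, where $D_{\rm in}$ is the part on $T\times T$. The $(T^c,T)$ block of $[H_2,D_{\rm in}]$ is $(H_2)_{T^cT}D_{TT}$. Hence $\sqrt N\|D_{\rm in}\|_F\lesssim N^{1/3}+\sqrt{N\ell}\,\|D_{\rm out}\|_F$, which implies

$$\|D_{\rm out}\|_F^2\gtrsim1/\ell.\tag{E2}$$

### Reversing triangles

Call a triple of units *cyclic* if it carries three one-way links that form a directed cycle. For $\nu\in\mathbb Z_N$, let $\mathcal F_\nu$ be the set of cyclic triples whose labels sum to $\nu$ modulo $N$. Two triples with the same label sum share no pair. For antisymmetric $Y$ define

$$\Phi_\nu(Y)=\sum_{\triangle\in\mathcal F_\nu}\ \sum_{\{i,j\}\subset\triangle,\ \{i,j\}\not\subset T}K_{ij}Y_{ij}|Y_{ij}|.$$

Fix $\nu$. Reversing any subset of $\mathcal F_\nu$ preserves the probability of the network, the set $\mathcal F_\nu$, and $(S,k)$. It therefore preserves $T$ and $\Pi$. Condition on the network up to such reversals. Then $\Phi_\nu(Y)=\sum_\triangle\epsilon_\triangle c_\triangle(Y)$, with independent fair signs $\epsilon_\triangle$ and fixed functions $c_\triangle$.

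We bound this process by chaining, following the method of [24]. Let $\mathcal B$ be the Frobenius unit ball of the antisymmetric matrices in the range of $\Pi$, and let $|Y|_\circ=\max_{\{i,j\}\not\subset T}|Y_{ij}|$. We use the elementary inequality

$$\big|\,x|x|-y|y|\,\big|\le(|x|+|y|)\,|x-y|.\tag{E3}$$

It gives $\sum_\triangle(c_\triangle(Y)-c_\triangle(Y'))^2\lesssim|Y-Y'|_\circ^2$ on $\mathcal B$, so the increments are sub-Gaussian in $|\cdot|_\circ$.

By (E1), $\sup_{\mathcal B}|\cdot|_\circ\le\sqrt\mu$ and $\mathbb E|g|_\circ\lesssim\sqrt{\mu\ell}$. In (T4) we use $\log\mathcal N(u)\lesssim\mu\ell/u^2$ for $N^{-2}\le u\le1$, and the volume bound $\log\mathcal N(u)\le N^2\log(3/u)$ for smaller $u$. Taking $t=2\ell$ and a union bound over $\nu$, we obtain w.h.p.

$$\max_\nu\sup_{Y\in\mathcal B}|\Phi_\nu(Y)|\lesssim\sqrt\mu\,\ell^{3/2}=N^{-1/60}\ell^{3/2}.$$

### Conclusion

For the matrix $D$ above, $\Pi D\in\mathcal B$, and (A2) gives $\|D-\Pi D\|_F\le N^{-1/15}$. By (E3) and the Cauchy–Schwarz inequality, $|\Phi_\nu(D)-\Phi_\nu(\Pi D)|\le2N^{-1/15}$. Hence $\Phi_\nu(D)\lesssim N^{-1/60}\ell^{3/2}$ for every $\nu$.

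On the other hand, each third unit completes a given one-way link to a cyclic triple independently with probability $p^2(1-p)^2$. So w.h.p. every one-way link lies in $\gtrsim N$ cyclic triples. Alignment gives $K_{ij}D_{ij}|D_{ij}|=D_{ij}^2$, and (E2) yields

$$\frac1N\sum_\nu\Phi_\nu(D)\gtrsim\|D_{\rm out}\|_F^2\gtrsim1/\ell.$$

For large $N$ this is a contradiction, which proves Lemma 3. ∎

## Appendix F: Directions on arbitrary homogeneous wirings

We prove Theorem 4. Lemma 2 gives the wiring and the in-degrees, so it remains to bound $\sum|D_{ij}|$. Put

$$H_0=\operatorname{diag}(k-d)-S/2,\qquad\omega=d^{2/5},\qquad\Pi=\Pi(H_0,\omega),$$

so that $\Theta=(\tau+d)I+H_0+E$. With $\lambda_a,\psi_a$ now belonging to $H_0$, define

$$h_{ij}=\|\Pi(e_ie_j^\top-e_je_i^\top)\|_F^2=\sum_{|\lambda_a-\lambda_b|\le\omega}\chi_{ab}^2,\qquad\chi_{ab}=\psi_a(i)\psi_b(j)-\psi_a(j)\psi_b(i).$$

### In-degree fluctuations lift degeneracies

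Fix $i\ne j$. Condition on $K_{ij}$ and on the directions of all links that touch neither $i$ nor $j$. Then $k_i$ and $k_j$ are independent shifted binomial variables, with point probabilities $O(d^{-1/2})$.

Modify $H_0$ in two ways. Subtract $(K_{ri}+K_{rj})/2$ from each diagonal entry $r\ne i,j$, and add independent uniform variables on $[0,1]$ to the diagonal entries $i$ and $j$. The modified matrix satisfies the hypothesis of (T5) with $\varrho\lesssim d^{-1/2}$, and it differs from $H_0$ by at most one in norm. At $z=x+\mathrm i\omega$, the two determinants in (T5) therefore differ by $O(\omega^{-3})=o(1/d)$. By the Cauchy–Binet formula,

$$\mathbb E\sum_{a<b}\frac{\omega^2\chi_{ab}^2}{((\lambda_a-x)^2+\omega^2)((\lambda_b-x)^2+\omega^2)}\lesssim\frac1d\qquad\text{for every }x.$$

Let $R=d^{8/15}$ and sum this bound over $x\in\omega\mathbb Z$ with $|x|\le R+\omega$. The terms of $h_{ij}$ with $|\lambda_a|\le R$ then have total expectation $O(\omega R/d)$.

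For the remaining terms, use $\sum_b\chi_{ab}^2=\psi_a(i)^2+\psi_a(j)^2$. They total at most $(\|H_0e_i\|^2+\|H_0e_j\|^2)/R^2$, which has expectation $O(d\ell^2/R^2)$.

Thus $\mathbb Eh_{ij}\lesssim\ell^2d^{-1/15}$. By Markov's inequality, with probability at least $1-1/\ell$,

$$\sum_{i<j,\ S_{ij}=1}h_{ij}\lesssim Nd\cdot\ell^3d^{-1/15}.$$

The projection $\Pi$ depends on the orientation only through $k$, which has at most $N^N$ possible values. For each fixed value, apply (T2) with $t=2N\ell$ to the linear map from the independent signs to $\Pi K$. This map has norm at most $\sqrt2$, and its squared Frobenius norm is the sum above, evaluated at that value of $k$. A union bound gives, with probability $1-O(1/\ell)$,

$$\|\Pi K\|_F\lesssim\sqrt{Nd}\;\ell^{3/2}d^{-1/30}.\tag{F1}$$

### Counting wrong directions

Let $D$ be as in Lemma 2, so that $\|D\|_F\lesssim\sqrt{Nd}$. Obtain the real antisymmetric matrix $D'$ by clipping the eigenvalues of the Hermitian matrix $\mathrm iD$ to $[-b,b]$, where $b=d^{7/10}$. Then $\|D'\|\le b$ and $\|D'\|_F\le\|D\|_F$, and the trace norm of $D-D'$ is at most $\|D\|_F^2/b$.

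Clipping is 1-Lipschitz. Computing in an eigenbasis of $D$ therefore gives $\|[D',\Theta]\|_F\le\|[D,\Theta]\|_F\lesssim1$. By (D1),

$$\|[D',H_0]\|_F\lesssim1+b\|E\|_F\lesssim b\sqrt N\ell^3.$$

Using alignment, (C1), (A2) and (F1), we conclude that

$$\begin{aligned}\sum_{i,j}|D_{ij}|=\langle D,K\rangle&=\langle D-D',K\rangle+\langle D'-\Pi D',K\rangle+\langle D',\Pi K\rangle\\&\lesssim Nd\left(\frac{\sqrt{d\ell}}b+\frac{b\,\ell^3}{\omega\sqrt d}+\ell^{3/2}d^{-1/30}\right)\lesssim Nd\,\ell^{3/2}d^{-1/30}.\end{aligned}$$

Each wrong or undecided link contributes at least one to the left side, and there are at least $\beta Nd/2$ one-way links. None of the events used depends on $\alpha$, $\gamma$ or $\hat\sigma$. ∎

## References

[1] K. J. Friston, Brain Connect. **1**, 13 (2011).

[2] M. Timme and J. Casadiego, J. Phys. A **47**, 343001 (2014).

[3] B. Lünsmann, C. Kirst and M. Timme, *Transition to reconstructibility in weakly coupled networks*, arXiv:1707.02726 (2017).

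[4] J. Ren, W.-X. Wang, B. Li and Y.-C. Lai, Phys. Rev. Lett. **104**, 058701 (2010).

[5] R. Steuer, J. Kurths, O. Fiehn and W. Weckwerth, Bioinformatics **19**, 1019 (2003).

[6] H. C. Nguyen, R. Zecchina and J. Berg, Adv. Phys. **66**, 197 (2017).

[7] E. S. C. Ching and H. C. Tam, Phys. Rev. E **95**, 010301 (2017).

[8] M. Gilson, R. Moreno-Bote, A. Ponce-Alvarez, P. Ritter and G. Deco, PLoS Comput. Biol. **12**, e1004762 (2016).

[9] S. Shahrampour and V. M. Preciado, arXiv:1308.2248 (2013).

[10] C. O. Recke and N. R. Hansen, arXiv:2603.17142 (2026).

[11] P. Dettling, R. Homs, C. Améndola, M. Drton and N. R. Hansen, SIAM J. Matrix Anal. Appl. **44**, 1799 (2023).

[12] A. L. Garcez Vicente and S. Salehkaleybar, arXiv:2610.31310 (2026).

[13] C. Améndola, T. Boege, B. Hollering and P. Misra, *Structural identifiability of graphical continuous Lyapunov models*, preprint (2025).

[14] V. Pernice and S. Rotter, J. Stat. Mech., P03008 (2013).

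[15] G. Varando and N. R. Hansen, *Graphical continuous Lyapunov models*, Proc. UAI (2020).

[16] P. Dettling, M. Drton and M. Kolar, *On the lasso for graphical continuous Lyapunov models*, Proc. CLeaR (2024).

[17] O. L. Mangasarian and B. Recht, Eur. J. Oper. Res. **214**, 27 (2011).

[18] R. Mathias, SIAM J. Matrix Anal. Appl. **14**, 1152 (1993).

[19] J. A. Tropp, Found. Comput. Math. **12**, 389 (2012).

[20] R. Vershynin, *High-Dimensional Probability* (Cambridge University Press, 2018).

[21] M. Ledoux and M. Talagrand, *Probability in Banach Spaces* (Springer, 1991).

[22] N. Minami, Commun. Math. Phys. **177**, 709 (1996); G. M. Graf and A. Vaghi, Lett. Math. Phys. **79**, 17 (2007).

[23] J. Huang and B. Landon, Ann. Inst. Henri Poincaré Probab. Stat. **56**, 120 (2020).

[24] M. Rudelson and R. Vershynin, Commun. Pure Appl. Math. **61**, 1025 (2008).
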